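\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bA}{\bar A}
\newcommand{\bK}{\bar K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\fin}{\hfill$\diamond$}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\textbf{Nonlinear Static Output Feedback:}\\
\textbf{Eight Inputs and Eight Outputs Stabilize Almost Every\\ Continuous-Time Linear Plant of Any Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much communication between sensors and actuators is needed to stabilize a continuous-time linear plant by static output feedback. Constant gains can stabilize almost all plants of order $n$ only if the gain matrix has at least $n$ entries. We show that the dependence on $n$ disappears when the static law may be nonlinear. Almost every plant with at least eight inputs and eight outputs, of any order, can be made globally exponentially stable, at any prescribed rate, by a time-invariant, memoryless and globally Lipschitz law $u=\varphi(y)$. More precisely, this holds for every controllable and observable plant such that $\rank CB\ge 8$ and the Rosenbrock matrix has rank at least $n+6$ at every complex frequency.

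We then consider structural systems in which every state has a dedicated input and output. For these, the least number of links with which such laws stabilize almost all plants exceeds the least number that removes the structurally fixed modes by at most $66$. No additive bound of this kind holds for constant gains. The results are existence theorems, and the laws we construct have very large Lipschitz constants.
\end{abstract}

\section{Introduction}

In a large networked system, each actuator usually receives only a few of the measurements. The list of sensor-to-actuator links is called the information pattern. The classical test for a pattern is the absence of fixed modes~\cite{WangDavison,Alavian}. It has a graph-theoretic form when only the zero pattern of the plant is known~\cite{Pichai}, and this form is the basis of much work on the design of sparse patterns~\cite{Pequito}. Carvalho, Pequito, Aguiar, Kar and Pappas~\cite{Carvalho} used it to study the patterns that are essential for \emph{static} output feedback. Their work leads to the following question.

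\begin{itemize}
\item[\textbf{Q}] How many links does a controller with no memory and no clock need in order to stabilize almost all plants with a given structure, and does the fixed-mode test predict this number?
\end{itemize}

In~\cite{Carvalho}, the absence of fixed modes is taken to guarantee pole placement by a constant gain. The theorem of~\cite{WangDavison}, however, provides a \emph{dynamic} compensator, and the difference is large. For a generic dense plant, one link removes all fixed modes. With $p$ inputs, $m$ outputs and $n$ states, constant gains assign the poles of a generic plant if $mp>n$~\cite{Wang}, but they fail to stabilize an open set of plants if $mp<n$~\cite{Byrnes}, and in some cases also if $mp=n$~\cite{Hao}. Deciding whether a stabilizing constant gain exists is NP-hard~\cite{Lofberg,Ahmadi}. The usual ways around these limits give the controller another resource: explicit dependence on time~\cite{Brockett99,Moreau}, a timed automaton~\cite{Artstein,Litsyn}, or delayed measurements~\cite{Zhang}.

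We show that, under mild rank conditions, none of these resources is needed. We know of no earlier result in which a continuous, time-invariant and memoryless law with a bounded number of channels globally stabilizes generic plants of every order.

The idea is to use five outputs, held at a very small amplitude, as the registers of a computing device. A free-running oscillator cannot serve as its clock, since a flow that keeps a ball invariant has a rest point. Instead, a timer is restarted whenever one of two further outputs crosses a level of a fine logarithmic grid. After each restart, a short weighted integral recovers the value of a stabilizing state feedback. The device stalls only near equilibria of the plant, and there a linear term supplies the correct input. Several ingredients are known: level-crossing sampling~\cite{Astrom}, logarithmic quantization~\cite{Elia}, modulating functions~\cite{Shinbrot}, output-nulling subspaces~\cite{Wonham}, and the simulation of registers by differential equations~\cite{Branicky}. Reading time off the trajectory itself is akin to the use of markers in topological dynamics~\cite{Lindenstrauss}. The main difficulty is to make the device work from \emph{every} initial state.

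This paper makes three contributions. $(i)$ We give rank conditions, with thresholds independent of $n$, under which Lipschitz static output feedback achieves any exponential decay rate. $(ii)$ We deduce that a complete block of $8\times8$ links suffices for almost all plants of any order, and that a nonlinear compensator of order eight suffices for every minimal plant. $(iii)$ For dedicated inputs and outputs and Lipschitz laws, we show that the fixed-mode test answers \textbf{Q} up to an additive constant.

Section~\ref{sec:problem} states the problems, and Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:main} contains the construction and the proofs. Examples are given in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusions}.

\section{Problem statement}\label{sec:problem}

Consider the plant
\begin{equation}\label{eq:plant}
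\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $x\in\R^n$, $u\in\R^p$ and $y\in\R^m$. A \emph{static law} is a globally Lipschitz map $\varphi:\R^m\to\R^p$ with $\varphi(0)=0$. Under $u=\varphi(y)$, every initial state gives a unique classical solution, defined for all times. The law \emph{achieves the rate} $\alpha>0$ if there is a constant $c_0$ such that all solutions satisfy
\[
|x(t)|\le c_0e^{-\alpha t}|x(0)|,\qquad t\ge0 .
\]
The closed loop is nonlinear, so achieving every rate takes the place of spectrum assignment.

\subsubsection*{$\cP_1$}
Find conditions on~\eqref{eq:plant}, involving a number of inputs and outputs that does not grow with $n$, under which every rate is achieved by some static law. \fin

For a binary matrix $\bar M$, let $[\bar M]$ be the space of real matrices that vanish wherever $\bar M$ does. An \emph{information pattern} is a matrix $\bK\in\{0,1\}^{p\times m}$, and its nonzero entries are its \emph{links}. A law \emph{conforms} to $\bK$ if each $\varphi_i$ depends only on those $y_j$ with $\bK_{ij}=1$.

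For the structural problem we take $B=C=I_n$, as in the main results of~\cite{Carvalho}. Given $\bA\in\{0,1\}^{n\times n}$, a pattern $\bK$ is \emph{feasible} if there are no structurally fixed modes, that is, if for some $A\in[\bA]$ no number is an eigenvalue of $A+K$ for all $K\in[\bK]$. We call $\bK$ \emph{statically feasible} if, for almost all $A\in[\bA]$, every rate is achieved by a static law that conforms to $\bK$. The law may depend on $A$ and on the rate.

\subsubsection*{$\cP_2$}
Compare the least number $\ell(\bA)$ of links in a feasible pattern with the least number $\ell_{\rm st}(\bA)$ of links in a statically feasible pattern. \fin

\section{Preliminaries and terminology}\label{sec:prelim}

Norms are Euclidean unless stated otherwise. We write $\sat_M(a)$ for the point of $[-M,M]$ nearest to $a$, and $[0,1]a$ for the segment with ends $0$ and $a$. The \emph{Rosenbrock matrix} of~\eqref{eq:plant} is
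\[
\mathcal R(s)=\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}.
\]
We use the fact that the derivative of a Lipschitz function of time vanishes almost everywhere (a.e.) on the zero set of the function.

The digraph $\cD(\bA,\bK)$ has the states as vertices, and an arc $x_j\to x_i$ whenever $\bA_{ij}=1$ or $\bK_{ij}=1$. A strongly connected component (SCC) \emph{contains} a link if it contains both ends of the corresponding arc. A \emph{cycle cover} is a family of disjoint cycles, possibly including loops, through all the vertices.

\begin{theorem}[\cite{Pichai}]\label{thm:sfm}
For $B=C=I_n$, a pattern $\bK$ is feasible if and only if every SCC of $\cD(\bA,\bK)$ contains a link and $\cD(\bA,\bK)$ has a cycle cover. \fin
\end{theorem}

We also need three classical facts.

\begin{itemize}
\item[(F1)] If the digraph of $\bar M$ is strongly connected and has a cycle cover, then almost every matrix in $[\bar M]$ is controllable from, and observable from, any single state. This is a case of Lin's theorem~\cite{Lin}.
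\item[(F2)] If the origin is asymptotically stable for a locally Lipschitz vector field on $\R^n$, then its index is $(-1)^n$. In particular, the image of the vector field contains a neighborhood of zero~\cite{Krasnoselskii,Brockett83}.
\item[(F3)] Let $E$ and $E'$ be smooth orientation-preserving embeddings of a closed $d$-dimensional ball into an open ball of $\R^d$. Then $E'=\Theta\circ E$ for a diffeomorphism $\Theta$ of the open ball that is the identity outside a compact set. This is the disc theorem~\cite{Palais}.
\end{itemize}

\section{Main results}\label{sec:main}

We first bring the plant to a normal form (Lemma~\ref{lem:normal}), and show that a stabilizing state feedback tolerates certain interruptions (Lemma~\ref{lem:interrupt}). Lemma~\ref{lem:fold} provides registers that are both small and insensitive to disturbances. We then define the static law, and prove in Lemma~\ref{lem:limit} that it reproduces the interrupted state feedback. Theorem~\ref{thm:main} answers $\cP_1$, and Theorem~\ref{thm:patterns} answers $\cP_2$.

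Until Theorem~\ref{thm:main}, we assume the following.

\begin{itemize}
\item[(H)] The plant~\eqref{eq:plant} is controllable and observable, $\rank CB\ge8$, and $\rank\mathcal R(s)\ge n+6$ for all $s\in\C$.
\end{itemize}

\begin{lemma}\label{lem:normal}
There are real matrices $K_1,U,V,W$ and linear state coordinates $(w,z)\in\R^{n-5}\times\R^5$ such that the substitution $u=K_1y+U\binom{\nu}{v}$, with $\nu\in\R^5$ and $v\in\R$, gives
\begin{equation}\label{eq:normal}
\dot w=Zw+bv+Gz,\qquad \dot z=Hw+\nu,\qquad z=Vy,\qquad q:=Wy=Pw\in\R^2 ,
\end{equation}
where

$(a)$ $Pb=0$;

$(b)$ $(Z,b)$ is controllable;

$(c)$ for every $s\in\C$, the equations $sw=Zw+bv$ and $Pw=0$ force $(w,v)=0$. In particular, $(Z,P)$ is observable. \fin
\end{lemma}

\begin{IEEEproof}
Consider the complex matrices $K_0,U,V,W$, of sizes $p\times m$, $p\times6$, $5\times m$ and $2\times m$, such that
\[
\rank CBU=6,\qquad \rank VCBU=5,\qquad WCBU=0 .
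\]
They form a vector bundle over a nonempty Zariski-open set of triples $(K_0,U,V)$. Hence they form an irreducible variety whose real points are Zariski dense. Put $A_0=A+BK_0C$. We claim that, outside a proper subvariety, both matrices
\begin{equation}\label{eq:two}
\begin{bmatrix}sI-A_0&-BU\\VC&0\\WC&0\end{bmatrix},\qquad
\begin{bmatrix}sI-A_0&-BU\\VC&0\end{bmatrix}
\end{equation}
have full rank for all $s\in\C$.

By controllability, the set $\Sigma$ of pairs $(s,[x:u])$ with $sx=Ax+Bu$, where $[x:u]$ is a projective point, has dimension $p$. If the first matrix has a nonzero kernel, then some point of $\Sigma$ satisfies
\begin{equation}\label{eq:incidence}
u-K_0y\in\im U,\qquad Vy=0,\qquad Wy=0,\qquad\text{where }y=Cx .
\end{equation}
We split $\Sigma$ in two parts. For each part, we show that~\eqref{eq:incidence} at a fixed point of that part has codimension larger than the dimension of the part.

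Suppose $y\ne0$. The first condition imposes $p-6$ equations on $K_0$, and the second imposes $5$ on $V$. The third imposes $2$ equations on $W$ unless $y\in\im CBU$, and the latter condition on $U$ has codimension at least $\rank CB-6\ge2$. The total is at least $p+1$.

Suppose $y=0$. Then $u\ne0$ by observability, and $u\in\im U$ has codimension $p-6$. Here $(x,u)\in\ker\mathcal R(s)$. This kernel has dimension at most $p-6$ for every $s$. It has dimension at most $p-8$ for all but finitely many $s$, because $\rank CB\ge8$. So this part of $\Sigma$ has dimension at most $p-7$.

For the second matrix, apply the same count to the transposed plant, with $V^\top$ in the role of $U$, with $U^\top$ in the role of $V$, and without $W$. The codimensions are $(m-5)+6$ and $m-5$, while the dimensions are at most $m$ and $m-7$. This proves the claim.

Choose a real point at which the claim holds. Change the basis of the columns of $U$ so that $VCBU=[\,I_5\ \ 0\,]$, and write $BU=[\,B_z\ \ b\,]$. Decompose $x=w+B_zz$, with $z=VCx$ and $w\in\ker VC$, and let $P$ be the restriction of $WC$ to $\ker VC$. The substitution $u=K_0y+U\binom{\nu}{v}$ gives~\eqref{eq:normal}, apart from a term of $\dot z$ that is linear in $z$. We cancel this term by output feedback. Property $(a)$ follows from $WCBU=0$. Properties $(c)$ and $(b)$ are the full-rank properties of the two matrices in~\eqref{eq:two}, written in these coordinates.
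\end{IEEEproof}

Fix a rate $\alpha>0$. By $(b)$, there is a row vector $F$ such that all eigenvalues of $Z+bF$ have real part less than $-\alpha$. The solutions of $Zw+bv=0$ form a line, spanned by some $(w_*,v_*)$, and $Pw_*\ne0$ by $(c)$. Choose a row vector $k$ with $kPw_*=Fw_*$, and absorb the output feedback $kq$ into $K_1$. This replaces $Z$ by $Z+bkP$ and $F$ by $F-kP$, and it preserves $(a)$--$(c)$. Thus we may assume that
\begin{equation}\label{eq:equilibrium}
Zw+bv=0\quad\Longrightarrow\quad Fw=0 .
\end{equation}
Fix $T>0$ with $\|e^{(Z+bF)T}\|\le\frac14e^{-\alpha T}$, and let $P_1,P_2$ be the rows of $P$.

\begin{definition}
For $M>0$, let $\cO_M$ be the open cone of all $w$ such that, for some $j\in\{1,2\}$,
\[
P_jZw\ne0\qquad\text{and}\qquad |Fw|<M|P_jw| .
\]
An \emph{$M$-trajectory} is a Lipschitz solution of $\dot w=Zw+bv$ on $[0,T]$ such that $v\in[0,1]Fw$ a.e., and $v=Fw$ at almost all times at which $w\in\cO_M$. \fin
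\end{definition}

\begin{lemma}\label{lem:interrupt}
There is an $M$ such that every $M$-trajectory satisfies $|w(T)|\le\frac12e^{-\alpha T}|w(0)|$. \fin
\end{lemma}

\begin{IEEEproof}
All $M$-trajectories satisfy $|\dot w|\le(\|Z\|+|b||F|)|w|$. If the lemma fails, take $M$-trajectories with $M\to\infty$ and $|w(0)|=1$ that violate it. Along a subsequence, the states converge uniformly and the inputs converge weakly. The limit $(w,v)$ solves $\dot w=Zw+bv$, with $v\in[0,1]Fw$ a.e. Moreover, $v=Fw$ at almost all times at which $w$ lies in $\bigcup_M\cO_M$.

Let $\mathcal T$ be the set of the remaining times. At each of them, and for each $j$, either $P_jw=0$ or $P_jZw=0$. Since $P_j\dot w=P_jZw$, we get $P\dot w=0$ a.e.\ on $\mathcal T$.

Let $\mathcal L$ be the smallest subspace that contains $(w(t),v(t))$ for almost all $t\in\mathcal T$, and let $\mathcal W$ be its projection on the first factor. Then $\dot w\in\mathcal W\cap\ker P$ a.e.\ on $\mathcal T$. By the minimality of $\mathcal L$,
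\[
\mathcal N:=\{Zw'+bv':(w',v')\in\mathcal L\}\subseteq\mathcal W\cap\ker P .
\]
Since $\mathcal N\subseteq\mathcal W$, there is a linear functional $F'$ on $\mathcal N$ whose graph lies in $\mathcal L$. Then $Z+bF'$ maps $\mathcal N$ into itself. A complex eigenvector of this map would contradict Lemma~\ref{lem:normal}$(c)$, so $\mathcal N=0$.

By~\eqref{eq:equilibrium}, $Fw=0$ a.e.\ on $\mathcal T$, and hence $v=0=Fw$ there. So $\dot w=(Z+bF)w$ on $[0,T]$, and $|w(T)|\le\frac14e^{-\alpha T}$. This is a contradiction.
\end{IEEEproof}

From now on, $M$ is fixed as in Lemma~\ref{lem:interrupt}. The next lemma uses one spare dimension to roll four long coordinates into a bounded set.

\begin{lemma}\label{lem:fold}
Let $N\ge1$ and $\vartheta>0$. There is a smooth diffeomorphism $\Theta$ of $\R^5$, equal to the identity on $\{|\xi|\ge4N\}$, such that each of the first four components of $\Theta^{-1}$ has gradient of norm at most $\vartheta$ on $\Theta(\{|\xi|\le3N\})$. \fin
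\end{lemma}

\begin{IEEEproof}
Put $l=48N/\vartheta$. Every open disc contains a smooth embedded arc of length $2l$, for instance a spiral. Arc length and normal distance give an orientation-preserving embedding of a strip $[-l,l]\times[-\omega,\omega]$ into the disc. For small $\omega$, the inverse of its differential has norm at most $2$.

For $i=1,\dots,4$, let $E_i$ apply such an embedding to coordinates $i$ and $5$, and leave the other coordinates unchanged. We use the disc of radius $\omega_{i-1}$ about the origin and a strip of half-width $\omega_i\le\omega_{i-1}$, starting from $\omega_0=1/4$. Then $E_1\circ E_2\circ E_3\circ E_4$ embeds $[-l,l]^4\times[-\omega_4,\omega_4]$ into the unit ball, and the inverse of its differential has norm at most $16$.

Precompose with the linear map that multiplies the first four coordinates by $16/\vartheta$ and the fifth by $\omega_4/(3N)$. This gives an embedding of $\{|\xi|\le3N\}$ with the required gradient bound. Apply (F3) to it and to the inclusion of this ball in $\{|\xi|<4N\}$.
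\end{IEEEproof}

\subsubsection*{Construction of the law}
The law depends on a parameter $\delta\in(0,1/10)$. It uses a grid of spacing $\delta^4$, a computation of duration $\delta^5$, and a time-out of order $\delta^3$.

\emph{1) Kernels.} Let $\mu\ge0$ be smooth, supported in $[\delta^5,2\delta^5]$, with integral one. By observability, the matrix $\int\mu(\sigma)e^{Z^\top\sigma}P^\top Pe^{Z\sigma}d\sigma$ is invertible. Hence there is a row vector $\beta_0$ such that $\beta(\sigma)=\mu(\sigma)\beta_0e^{Z^\top\sigma}P^\top$ satisfies $\int(\beta P-\mu F)e^{Z\sigma}d\sigma=0$. The solution of
\[
\lambda'+\lambda Z=\beta P-\mu F,\qquad \lambda(0)=0,
\]
is then also supported in $[\delta^5,2\delta^5]$. Integrating the derivative of $\lambda(t-t_*)w(t)$ along any solution of~\eqref{eq:normal} gives, for any $t_*$,
\begin{equation}\label{eq:identity}
\int\mu(t-t_*)Fw\,dt=\int\big[\beta(t-t_*)q+\lambda(t-t_*)(bv+Gz)\big]dt .
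\end{equation}
Let $N\ge1$ bound $|\beta|$, $|\beta'|$, $|\lambda|$ and $|\lambda'|$. Put $\eta=\delta^6/N$ and $\kappa=\eta/N$, and choose $R>0$ so that
\begin{equation}\label{eq:R}
2Ne^{-R\delta^9}+N/(\delta R)\le\eta .
\end{equation}

\emph{2) Registers.} Take $\Theta$ from Lemma~\ref{lem:fold} with $\vartheta=\eta\kappa\delta$. For $q\ne0$, define
\[
\xi=(\tau_1,a_1,\tau_2,a_2,\xi_5)=\Theta^{-1}\!\Big(\frac{z}{\kappa|q|}\Big).
\]
The $\tau_j$ will act as timers and the $a_j$ as accumulators. All of them are functions of the current output. Let $\pi$ be the nearest-point projection onto the box $Q=([0,1]\times[-N,N])^2\times\{0\}$, which lies in $\{|\xi|\le2N\}$.

\emph{3) Grid and gates.} For $j=1,2$, put
\[
\rho_j=\max(|q_j|,\delta|q|),\qquad d_j=\dist(\log\rho_j,\delta^4\mathbb Z),\qquad S_j=\exp\big(h(\log\rho_j)\big).
\]
Here $h$ is the continuous function that equals $i\delta^4$ within distance $\delta^4/4$ of $i\delta^4$, for each $i\in\mathbb Z$, and is affine on the intervals in between. Choose Lipschitz functions with values in $[0,1]$ as follows.
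\[
\begin{array}{l|l|l}
\text{function}&\text{equals }1\text{ for}&\text{equals }0\text{ for}\\\hline
\text{reset } r(d)&d\le\delta^8&d\ge2\delta^8\\
\text{distance gate } g(d)&d\ge2\delta^5&d\le\delta^5\\
\text{time gate } \chi(\tau)&3\delta^5\le\tau\le\delta^3&\tau\le2\delta^5\text{ or }\tau\ge2\delta^3\\
\text{cutoff } c(\xi)&|\xi|\le3N&|\xi|\ge4N
\end{array}
\]

\emph{4) Inputs.} For $q\ne0$, set
\begin{align}
v_j&=c(\xi)\,\chi(\tau_j)\,g(d_j)\,\rho_j\sat_M(a_j),\qquad v=\max(v_1,v_2,0)+\min(v_1,v_2,0),\label{eq:v}\\
f_j&=c(\xi)\Big(1-R\,r(d_j)\tau_j,\ \ \frac{\beta(\tau_j)q+\lambda(\tau_j)bv}{S_j}-R\,r(d_j)a_j\Big),\qquad f=(f_1,f_2,0),\notag\\
\nu&=\kappa|q|\,D\Theta(\xi)\big[f-L(\xi-\pi\xi)\big].\label{eq:nu}
\end{align}
For $q=0$, set $v=0$ and $\nu=-Lz$. The number $\Gamma=\sup|f|+\sup\|D(\Theta^{-1})\|/(\kappa\delta)$ is finite and does not depend on $L$. We choose $L$ last, so that
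\begin{equation}\label{eq:L}
L\ge1/\eta,\qquad e^{-L\delta}N/\delta+\Gamma/L\le\delta^9 .
\end{equation}

Write $\varphi_\delta$ for the map $(z,q)\mapsto(\nu,v)$. If $|z|\ge4\eta|q|$, then $v=0$ and $\nu=-L(z-z')$, where $z'$ is the projection of $z$ onto the box $\kappa|q|Q$. In that region $|z'|\le|z|/2$. Therefore
\begin{equation}\label{eq:basic}
|v|\le M|q|\quad\text{always},\qquad z^\top\nu\le-\tfrac L2|z|^2\quad\text{if }|z|\ge4\eta|q| .
\end{equation}
This formula for $\nu$ also shows that $\varphi_\delta$ is locally Lipschitz near the points with $q=0$ and $z\ne0$. It is clearly locally Lipschitz where $q\ne0$. Finally, $\varphi_\delta$ commutes with multiplication by $e^{\delta^4}$. A Lipschitz bound on one compact shell thus holds on all its dilates, and so $\varphi_\delta$ is globally Lipschitz.

\begin{lemma}\label{lem:limit}
Let $\delta\to0$ along a sequence. For each $\delta$, let $(w,z)$ be a solution of~\eqref{eq:normal} under $\varphi_\delta$, with $|w(0)|+|z(0)|\le2$. Then $z(T)\to0$ and, along a subsequence, $w$ converges uniformly on $[0,T]$ to an $M$-trajectory. \fin
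\end{lemma}

\begin{IEEEproof}
Throughout, $\delta$ is sufficiently small, and the constants in $O(\cdot)$ do not depend on $\delta$.

\emph{Step 1: compactness.} By~\eqref{eq:basic}, $\frac d{dt}|z|\le-\frac L2|z|+\|H\||w|$ whenever $|z|>4\eta|q|$. Since $L\ge1/\eta$,
\[
|z(t)|\le e^{-Lt/2}|z(0)|+\eta\,(4\|P\|+2\|H\|)\max_{[0,t]}|w| .
\]
Together with $|v|\le M|q|$ and Gronwall's inequality, this shows that $w$, $z$, $v$ and $\dot w$ are $O(1)$ on $[0,T]$. It also gives $z=O(\eta)$ on each compact subset of $(0,T]$. Pass to a subsequence along which $w\to\bar w$ uniformly and $v\to\bar v$ weakly. Then $\dot{\bar w}=Z\bar w+b\bar v$, and it remains to identify $\bar v$.

\emph{Step 2: the register equations.} Fix $j$ and a compact interval $J\subset(0,T)$ on which $P_j\bar w$ does not vanish. The constants may now depend on $J$ and $\bar w$. On $J$, the function $|q_j|$ is bounded below, and $\rho_j=|q_j|$. Put $\psi=\log|q_j|$. Since $Pb=0$, we have $\dot\psi=P_j(Zw+Gz)/q_j$, and hence
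\begin{equation}\label{eq:speed}
\dot\psi=O(1),\qquad \dot\psi(t)-\dot\psi(t')=O(|t-t'|+\delta^3).
\end{equation}
Differentiating $\Theta(\xi)=z/(\kappa|q|)$ and using~\eqref{eq:nu}, we obtain
\[
\dot\xi=f-L(\xi-\pi\xi)+D\Theta(\xi)^{-1}e,\qquad
e=\frac{1}{\kappa|q|}\Big(Hw-z\,\frac{d}{dt}\log|q|\Big).
\]
Here $e=O(1/\kappa)$ and $\xi=O(N)$, so $|e|\le1/(\kappa\delta)$ and $|\xi|\le N/\delta$. Consequently
\[
\tfrac d{dt}\dist(\xi,Q)\le-L\dist(\xi,Q)+\Gamma .
\]
By~\eqref{eq:L}, $\dist(\xi,Q)\le\delta^9$ after the first $\delta$ time units of $J$. From then on $|\xi|\le3N$, so $c(\xi)=1$, and the first four components of $D\Theta(\xi)^{-1}e$ have modulus at most $\eta$. Dropping the index $j$ from $\tau_j,a_j,d_j,S_j$, we get
\begin{equation}\label{eq:registers}
\begin{aligned}
\dot\tau&=1-R\,r(d)\tau-L\max(\tau-1,0)-L\min(\tau,0)+e_1,\\
\dot a&=\big[\beta(\tau)q+\lambda(\tau)bv\big]/S-R\,r(d)a-L(a-\sat_Na)+e_2,
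\end{aligned}
\end{equation}
with $|e_1|,|e_2|\le\eta$. Note that $\dot\tau\ge1/2$ when $\tau\le0$. So, after the first $2\delta$ time units of $J$, we have $0\le\tau\le2$ and $|a|\le2N$. In Steps 3--5, $t$ lies in a fixed compact interval $J'$ in the interior of $J$, and all other times considered are within $5\delta^3$ of $t$.

\emph{Step 3: a crossing produces the correct value.} Call $t_0$ a \emph{crossing} if $\psi(t_0)\in\delta^4\mathbb Z$ and $|\dot\psi(t_0)|\ge\delta^2/5$. Suppose that $t_0$ is a crossing and that
\begin{equation}\label{eq:follows}
0\le t-t_0\le4\delta^3,\qquad |\psi(t)-\psi(t_0)|\le\delta^4-2\delta^8 .
\end{equation}
We claim that
\begin{equation}\label{eq:correct}
\tau(t)=t-t_0+O(\delta^6),\qquad\text{and}\qquad
\rho_j(t)a(t)=Fw(t)+O(\delta^3)\ \text{ if }\tau(t)\ge2\delta^5 .
\end{equation}

By~\eqref{eq:speed}, $r(d)=1$ on $[t_0-\delta^9,t_0]$. On this interval, both $X=\tau$ and $X=|a|$ satisfy $\dot X\le-RX+N/\delta$. So~\eqref{eq:R} gives $\tau(t_0)\le\eta$ and $|a(t_0)|\le\eta$, whatever the earlier contents of the registers.

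Again by~\eqref{eq:speed}, $\psi$ is monotone on $[t_0,t]$, with $|\dot\psi|\ge\delta^2/6$. In view of~\eqref{eq:follows}, $r(d)=0$ from time $t_0+12\delta^6$ until time $t$. Up to time $t_0+12\delta^6$ we have $\tau=O(\delta^6)$, so the kernels vanish and $|a|\le2\eta$. This settles the claim if $t\le t_0+12\delta^6$. Afterwards $\dot\tau=1+e_1$, so
\[
\tau(\sigma)=\sigma-t_*+O(\eta)\quad\text{for } t_0+12\delta^6\le\sigma\le t,\qquad\text{with } t_*=t_0+O(\delta^6).
\]
This proves the first part of~\eqref{eq:correct}.

The kernels act only while $\delta^5\le\tau\le2\delta^5$, which happens within time $O(\delta^5)$ of $t_0$. During that period $|\psi-\psi(t_0)|\le\delta^4/4$, so $S$ has the constant value $\rho_j(t_0)$. Also $a=O(N\delta^5)$ on $[t_0,t]$, so $a=\sat_Na$. Suppose that $\tau(t)\ge2\delta^5$, and integrate~\eqref{eq:registers}. Replacing $\tau(\sigma)$ by $\sigma-t_*$, and extending the integral to the whole support of the kernels, costs $O(N\eta)$. Using~\eqref{eq:identity} and $z=O(\eta)$, we find
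\begin{align*}
\rho_j(t_0)a(t)&=\int\big[\beta(\sigma-t_*)q+\lambda(\sigma-t_*)bv\big]d\sigma+O(N\eta)\\
&=\int\mu(\sigma-t_*)Fw\,d\sigma+O(N\eta).
\end{align*}
Now $N\eta=\delta^6$, and $w$ and $\rho_j$ vary by $O(\delta^3)$ over the times involved. The claim follows.

\emph{Step 4: the gates open only after a crossing.} Put $\theta=\chi(\tau)g(d)\in[0,1]$, and suppose that $\theta(t)>0$. Then $2\delta^5<\tau(t)<2\delta^3$ and $d(t)>\delta^5$. If $r(d)$ vanished on all of $[t-3\delta^3,t]$, then~\eqref{eq:registers} would give $\tau(t)\ge2\delta^3$. So there is a last time $t_1\in[t-3\delta^3,t)$ with $d(t_1)\le2\delta^8$.

Between $t_1$ and $t$, the function $\psi$ changes by at least $\delta^5-2\delta^8$. Hence $|\dot\psi|\ge\delta^2/4$ at some time in between. By~\eqref{eq:speed}, $\psi$ is monotone on $[t-4\delta^3,t]$, with $|\dot\psi|\ge\delta^2/5$. At time $t_1$ it leaves the $2\delta^8$-neighborhood of a grid point. It therefore passed through that point at a time $t_0\in[t_1-10\delta^6,t_1]$, and $t_0$ is a crossing. By the choice of $t_1$, condition~\eqref{eq:follows} holds. From~\eqref{eq:v} and~\eqref{eq:correct} we conclude that
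\begin{equation}\label{eq:safe}
v_j=\theta\,\sat_{M|q_j|}(Fw)+O(\delta^3)\qquad\text{on }J'.
\end{equation}

\emph{Step 5: the gates are open most of the time.} Suppose, in addition, that $P_jZ\bar w$ does not vanish on $J$. Then $|\dot\psi|$ lies between two positive constants. Every passage through the grid is a crossing, and the time between consecutive crossings is of exact order $\delta^4$. Between two of them, apart from a time $O(\delta^5)$ at each end, we have $d\ge2\delta^5$ and, by Step 3, $3\delta^5\le\tau\le\delta^3$. Hence $\theta=1$ on $J'$ outside a set of measure $O(\delta)$.

\emph{Step 6: the limit input.} Fix $t\in(0,T)$ and $j$. If $P_j\bar w(t)=0$, then $|v_j(t)|\le M\rho_j(t)\to0$. Otherwise~\eqref{eq:safe} applies near $t$. In both cases, the distance from $v_j(t)$ to $[0,1]F\bar w(t)$ tends to zero.

The map $(v_1,v_2)\mapsto v$ in~\eqref{eq:v} is Lipschitz. When $v_1$ and $v_2$ lie in a common segment $[0,1]a$, it returns the one of larger modulus. So the distance from $v(t)$ to $[0,1]F\bar w(t)$ also tends to zero, and $\bar v\in[0,1]F\bar w$ a.e.

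Finally, suppose that $\bar w(t)\in\cO_M$. For some $j$, Step 5 applies near $t$, and the saturation in~\eqref{eq:safe} is inactive there. Thus $v_j$, and hence $v$, converges to $F\bar w$ in measure near $t$. So $\bar v=F\bar w$ a.e.\ near $t$, and $\bar w$ is an $M$-trajectory.
\end{IEEEproof}

We can now answer $\cP_1$.

\begin{theorem}\label{thm:main}
Let the plant~\eqref{eq:plant} be controllable and observable, with $\rank CB\ge8$ and $\rank\mathcal R(s)\ge n+6$ for all $s\in\C$. Then, for every $\alpha>0$, there are a globally Lipschitz map $\varphi$ with $\varphi(0)=0$ and a constant $c_0$ such that every solution of $\dot x=Ax+B\varphi(Cx)$ satisfies $|x(t)|\le c_0e^{-\alpha t}|x(0)|$ for all $t\ge0$. \fin
\end{theorem}

\begin{IEEEproof}
Use the norm $\|x\|=|w|+|z|$ and the law $\varphi(y)=K_1y+U\varphi_\delta(Vy,Wy)$. We claim that, for some $\delta$, all solutions satisfy $\|x(T)\|\le e^{-\alpha T}\|x(0)\|$.

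Otherwise, there are solutions that violate this inequality for a sequence $\delta\to0$. Multiplication by $e^{\delta^4}$ maps solutions to solutions, so we may assume that $1\le\|x(0)\|\le e^{\delta^4}$. Lemma~\ref{lem:limit} then gives an $M$-trajectory with $|\bar w(0)|\le1$ and $|\bar w(T)|\ge e^{-\alpha T}$. This contradicts Lemma~\ref{lem:interrupt}.

The closed loop is time-invariant, so $\|x(iT)\|\le e^{-\alpha iT}\|x(0)\|$ for all integers $i\ge0$. Gronwall's inequality bounds the growth between these times.
\end{IEEEproof}

\begin{corollary}\label{cor:generic}
Let $n\ge1$ and $m,p\ge8$, and let $\bK$ contain all $64$ links between some eight outputs and some eight inputs. For almost every $(A,B,C)$, every rate is achieved by a static law that conforms to $\bK$. \fin
\end{corollary}

\begin{IEEEproof}
Discard the other inputs and outputs. If $n\le8$, then $B$ and $C$ generically have rank $n$, and a constant gain suffices. If $n>8$, a generic plant is controllable and observable, and $CB$ is invertible. Let $A_z$ be the compression of $A$ to $\ker C$ along $\im B$. Then
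\begin{equation}\label{eq:zeros}
\rank\mathcal R(s)=n+8-\dim\ker(sI-A_z).
\end{equation}
Generically $A_z$ has simple eigenvalues, so (H) holds.
\end{IEEEproof}

\begin{corollary}\label{cor:order}
For every controllable and observable plant, every rate is achieved by a time-invariant, globally Lipschitz dynamic compensator of order eight. \fin
\end{corollary}

\begin{IEEEproof}
Append eight integrators, each with its own input and output. The enlarged plant is controllable and observable, and has order $n+8$. Its product $CB$ has rank at least $8$, and its Rosenbrock matrix has rank at least $n+16$ everywhere. Apply Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}\label{rem:smooth}
If a static law achieves a rate and is differentiable at $0$, then its rescaled solutions converge to those of $\dot x=(A+B\,D\varphi(0)\,C)x$. So the constant gain $D\varphi(0)$ achieves the same rate. By~\cite{Byrnes}, for $m=p=8$ and $n>64$, Corollary~\ref{cor:generic} is therefore false for laws that are differentiable at the origin. \fin
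\end{remark}

We turn to $\cP_2$.

\begin{theorem}\label{thm:patterns}
Let $\bA\in\{0,1\}^{n\times n}$ and $B=C=I_n$.

$(i)$ Every statically feasible pattern is feasible.

$(ii)$ Every feasible pattern $\bK$ can be made statically feasible by adding at most $64$ links in each SCC of $\cD(\bA,\bK)$.

$(iii)$ $\ell(\bA)\le\ell_{\rm st}(\bA)\le\ell(\bA)+66$. \fin
\end{theorem}

\begin{IEEEproof}
$(i)$ We check the conditions of Theorem~\ref{thm:sfm}. Suppose that some SCC contains no link. If the states upstream of it start at zero, they remain at zero, and the SCC evolves under its own diagonal block of $A$. This block has nonnegative trace, and so is not Hurwitz, for a set of $A$ of positive measure.

Suppose next that there is no cycle cover. By Hall's theorem, some $k$ components of the closed-loop vector field depend on at most $k-1$ variables in total. The vector field is Lipschitz, so its image has measure zero. By (F2), the origin is not asymptotically stable.

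$(ii)$ First suppose that there is a single SCC. If $n\le8$, add all links and use a constant gain. Otherwise, list the states along a cycle cover, one cycle after another. Let $I$ consist of the first eight states, and add all links within $I$.

Let $\bar M$ be the entrywise maximum of $\bA$ and $\bK$. Consider $A'\in[\bar M]$, with inputs and outputs on $I$. For almost all $A'$, this plant is controllable and observable, by (F1). Its product $CB$ is $I_8$, and the matrix $A_z$ in~\eqref{eq:zeros} is the principal submatrix of $A'$ on the remaining states. Those states are covered by disjoint cycles and at most one path. Give zero weight to all other arcs, and choose the weights on the cycles so that their eigenvalues are nonzero and distinct. With nonzero weights on the path, $A_z$ is then nonderogatory. This property is Zariski open, so (H) holds for almost all $A'\in[\bar M]$.

By Fubini's theorem, for almost all $A\in[\bA]$ there is a $K\in[\bK]$ such that $A'=A+K$ satisfies (H). The sum of $Kx$ and the law of Theorem~\ref{thm:main} conforms to the enlarged pattern.

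If there are several SCCs, treat each one in this way with rate $\alpha+2$, and leave the links between SCCs unused. Choose $T'$ so that each isolated SCC contracts by the factor $e^{-(\alpha+1)T'}$ in time $T'$. By Gronwall's inequality, the vector of the norms of the SCC states at time $t+T'$ is bounded, entrywise, by a fixed triangular matrix times the same vector at time $t$. The diagonal entries of this matrix equal $e^{-(\alpha+1)T'}$. Hence the cascade achieves the rate $\alpha$.

$(iii)$ The lower bound is $(i)$. For the upper bound we use a cyclic rewiring, in the spirit of the sequential pairing of~\cite{Carvalho}. Take a sparsest feasible pattern and a cycle cover. In each SCC, choose a link. Sort the SCCs into two groups, according to whether or not the chosen arc belongs to the cover.

Within a group, write the chosen links as $o_i\to o_i'$, and replace them by $o_i\to o_{i+1}'$, with cyclic indices. Every state of the $i$th SCC can be reached from $o_i'$, and can reach $o_i$, without the removed link. So each group becomes strongly connected. In the first group, the same replacement turns the cycle cover into another cycle cover. In the second group, the cover is not affected. Two more links join the groups if both are nonempty. We obtain a feasible pattern with one SCC and at most $\ell(\bA)+2$ links, and $(ii)$ applies.
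\end{IEEEproof}

\section{Illustrative examples}\label{sec:examples}

\emph{A ring.} Let $\bA$ be the directed cycle on $n$ states, and let $B=C=I_n$. By Theorem~\ref{thm:sfm}, any single link is feasible, and hence essential in the sense of~\cite{Carvalho}.

Consider a constant gain with $l$ links. The coefficient of $s^{n-k}$ in the closed-loop characteristic polynomial is a sum over the families of disjoint cycles that cover $k$ states. A nonempty family is determined by the set of links that it uses. So at most $2^l$ of the $n$ non-leading coefficients are nonzero. A Hurwitz polynomial has no zero coefficient, so constant gains need at least $\log_2n$ links. Thus Theorem~\ref{thm:patterns}$(iii)$ has no analogue for constant gains.

For a numerical instance, take $\dot x_i=x_{i-1}+u_i$, with indices modulo $n\ge16$, and let only $x_1,\dots,x_8$ be actuated and measured. Every family of disjoint cycles covers at most $8$ or at least $n-6$ states. The coefficient of $s^{n-9}$ therefore vanishes for every constant gain, and no such gain is stabilizing. On the other hand, the plant is controllable and observable, $CB=I_8$, and $A_z$ is a single Jordan block. By Theorem~\ref{thm:main}, static laws on these eight states achieve every rate, however long the ring is.

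\emph{The condition on the Rosenbrock matrix cannot be dropped.} Take nine decoupled minimal realizations of $s/((s-1)(s+2))$. Then $n=18$, $CB=I_9$, $CA^{-1}B=0$ and $\det A<0$. Let $\varphi$ be any static law and let $t\in[0,1]$. If $Ax+tB\varphi(Cx)=0$, then $Cx=-tCA^{-1}B\varphi(Cx)=0$, and hence $x=0$. The closed-loop vector field thus has the same index as $Ax$, which is $-1$. By (F2), the origin is not asymptotically stable.

\section{Conclusions and further research}\label{sec:conclusions}

For generic continuous-time linear plants, the number of links needed for stabilization by Lipschitz static output feedback does not grow with the order of the plant. For structural systems with dedicated inputs and outputs, structurally fixed modes determine the least number of links up to an additive constant.

Several questions remain open. We do not claim that the numbers $8$ and $66$ are optimal, and we do not know the least number of inputs and outputs for which Corollary~\ref{cor:generic} holds. Our construction uses a complete block of links, and it does not decide whether a diagonal pattern of bounded size can suffice. Finally, $M$ and $\delta$ are obtained by compactness, so the proof gives no useful bound on the Lipschitz constant. How this constant must grow with $n$ is what decides whether such laws can be of practical use.

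\end{document}
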